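# AdamW Bounds the Rank of Every Layer: A Power Law and a Hardy–Ramanujan Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Siegel, Gupte and Poggio showed that SGD with weight decay brings each weight matrix within relative error $\epsilon$ of a matrix of rank $O(B\log(1/\epsilon))$, at any width, where $B$ is the batch size. Their argument needs low-rank updates, whereas an AdamW update can have arbitrarily large rank even when $B=1$. We ask whether the conclusion survives. Under their assumption on the weight norms, and with bounded gradients, we prove that it does, and we determine the new rates. For a fully-connected layer, the worst-case rank over all widths is $\epsilon^{-\Theta(B)}$. If the second-moment estimates stay away from zero, it falls to $\exp\big((c_B+o(1))\sqrt{\log(1/\epsilon)/\log(1/\beta_2)}\big)$, with an explicit constant $c_B$. For $B=1$ this is the Hardy–Ramanujan constant $\pi\sqrt{2/3}$, because the directions that AdamW retains are indexed by integer partitions. Both laws come with matching lower bounds.

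## 1 Introduction

Most explanations of low rank in trained networks describe a minimizer or a limit of training [2, 3]. Galanti et al. [1] gave an explanation that needs neither. The gradient of a fully-connected layer has rank at most $B$, and weight decay erases old updates geometrically. The weights are therefore close to a short sum of low-rank matrices, whatever the width, the data or the rest of the architecture.

Many networks are trained with AdamW [4, 5] instead of SGD. AdamW erases old updates in the same way, but it divides each entry of the momentum by its own running gradient scale. This destroys the low rank of the update. Gurung and Campbell [6] bound the exact rank of an update by the product of the ranks of the momentum and the preconditioner, a bound they describe as loose. Singh [7] shows that coordinate-wise optimizers break the rotational symmetry of factored models, and observes that they reach solutions of higher rank. Xie and Li [8] characterize the limits of full-batch AdamW by an entrywise constraint, which does not by itself restrict the rank.

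There are also signs that some structure remains. Adafactor and Adapprox [9, 10] compress the second moment to low rank. Infinite-width analyses treat an Adam update as a nonlinear function of outer products [11], and suitably analytic functions of latent variables give approximately low-rank matrices [12]. These observations do not give a bound for AdamW. Its preconditioner depends on the entire history of training and is not analytic at zero, and the error must be compared with a weight matrix in which the updates may largely cancel.

| Paper | Optimizer | Setting | Result |
|---|---|---|---|
| [3] | Not specified | Local minima, factored layers | Nuclear-norm regularization |
| [1] | SGD | Any layer, norm ratio tends to 1 | Rank $O(B\log(1/\epsilon))$ |
| [8] | AdamW | Full batch, convergent iterates | Entrywise norm constraint |
| Thm. 3.3 | AdamW | As in [1], bounded gradients | Worst-case rank $\epsilon^{-\Theta(B)}$ |
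| Thm. 3.4 | AdamW | Also second moments bounded below | Worst-case rank $e^{\Theta(\sqrt{B\log(1/\epsilon)})}$, with the exact constant |

**Table 1: What weight decay is known to impose on a weight matrix.** The layer type and all hyperparameters other than $B$ are fixed.

**Contributions.** We prove that AdamW bounds the approximate rank of every weight matrix independently of its dimensions and of the training time. To our knowledge, this is the first such bound for a coordinate-wise adaptive optimizer. We show that the logarithmic rate of SGD fails, and we identify the two rates that replace it (Table 1). We also show that the one assumption we add to those of [1], a bound on the gradient entries, cannot be dropped.

## 2 Problem Setup

Products, powers, square roots and exponentials of matrices are entrywise when written with $\circ$ or applied as scalar functions. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\sigma_k$ for the $k$th largest singular value. The quantity we study is
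$$\operatorname{rank}_\epsilon(W)=\min\{\operatorname{rank}\bar W:\ \|W-\bar W\|_F\le\epsilon\|W\|_F\}.$$

**Model architecture.** We use the models and differentiable losses of [1], and follow one weight matrix $W$. The network applies $W$ to $m_l$ vectors per sample. Here $m_l=1$ for a fully-connected layer, and $m_l$ is the number of patches or tokens for a convolutional or attention layer. By [1, Lemma 3.1], each sample's gradient has rank at most $m_l$. The mini-batch loss gradient $G_t$ at step $t$ therefore satisfies
$$\operatorname{rank}G_t\le r:=m_lB.$$
Our upper bounds use nothing else about the model.

**Optimization.** Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, a stabilizer $\delta>0$, a learning rate $\mu>0$ and a weight decay $\lambda>0$. We keep the normalization of [1], so the decay factor is $\gamma=1-2\mu\lambda\in(0,1)$. From $M_0=V_0=0$ and any $W_1$, AdamW computes
$$M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)G_t^{2},$$
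$$\hat M_t=\frac{M_t}{1-\beta_1^t},\qquad \hat V_t=\frac{V_t}{1-\beta_2^t},\qquad P_t=\frac1{\sqrt{\hat V_t}+\delta},$$
$$W_{t+1}=\gamma W_t-\mu U_t,\qquad U_t=\hat M_t\circ P_t.$$

**Assumptions.** For $0\le\nu<\Gamma$, we consider runs with the following properties.

- **(A1)** Every entry of every $G_t$ has absolute value at most $\Gamma$.
- **(A2)** $\|W_{T-1}\|_F/\|W_T\|_F\to1$ as $T\to\infty$.
- **(A3)** For all large $t$, every entry of $\hat V_t$ is at least $\nu^2$.

Assumption (A2) is the one made in [1]. Clipping the gradient norm enforces (A1) at every width and preserves the rank of $G_t$. Assumption (A3) is empty when $\nu=0$. We define the worst-case rank
$$\mathcal R_\nu(\epsilon)=\sup\ \limsup_{T\to\infty}\operatorname{rank}_\epsilon(W_T).$$
The supremum ranges over all models, widths, datasets and initializations whose runs satisfy (A1)–(A3), with $r$, $\Gamma$ and the hyperparameters fixed. For SGD, the corresponding bound of [1] is $r\log(2/\epsilon)/(2\mu\lambda)$. We abbreviate
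$$\kappa=\frac{\Gamma+\delta}{\nu+\delta},\qquad \omega=\min\{2\mu\lambda,\ 1-\beta_1\}.$$

## 3 Theoretical Results

We first reduce the problem to approximating the preconditioner $P_t$. We then approximate $P_t$ in two ways, and show that each resulting rate is attained. All proofs are in Appendix A.

The momentum may be concentrated on a few rows and columns, so a small average error in $P_t$ is not enough. For probability vectors $p,q$, let $\|A\|_{p,q}^2=\sum_{i,j}p_iq_jA_{ij}^2$. Let $\operatorname{wrank}_\eta(A)$ be the least $R$ such that, for every $p$ and $q$, some $\bar A$ of rank at most $R$ has $\|A-\bar A\|_{p,q}\le\eta$.

> **Lemma 3.1.** Let $n\ge1$ and $T>2n$. Suppose that for $T-2n\le t<T$ the entries of $P_t$ lie in $[P_{\max}/\kappa,\,P_{\max}]$ and $\operatorname{wrank}_\eta(P_t/P_{\max})\le R$. Then some $\bar W$ of rank at most $rn^2R$ satisfies
> $$\|W_T-\bar W\|_F\le\frac\kappa\omega\left(3e^{-\omega n}+4\sqrt{rn}\,\eta\right)\max_{T-2n\le t\le T}\|W_t\|_F .$$

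This lemma extends the unrolling argument of [1]. It holds at finite times and does not use (A2). To state the bounds on $P_t$, put
$$d_k=\binom{2k+r-1}{r-1},\qquad Z_r(x)=\sum_{k\ge0}d_kx^k,\qquad I_r=\int_0^1\log Z_r(x)\,\frac{dx}x .$$
Since $(1-x)^{-r}\le Z_r(x)\le(1-\sqrt x)^{-r}$, we have $r\pi^2/6\le I_r\le r\pi^2/3$. Also $I_1=\pi^2/6$.

> **Lemma 3.2.** Assume (A1), let $\eta\in(0,1)$, and let $t$ be a step at which $\hat V_t\ge\nu^2$ entrywise.
>
> **(a)** If $\nu=0$, then $\operatorname{wrank}_\eta(\delta P_t)\le(2\kappa/\eta)^{Cr/(1-\beta_2)}$ for an absolute constant $C$.
>
> **(b)** If $\nu>0$, then as $\eta\to0$,
> $$\log\operatorname{wrank}_\eta\big((\nu+\delta)P_t\big)\le(2+o(1))\sqrt{\frac{I_r\log(1/\eta)}{\log(1/\beta_2)}},$$
> where the $o(1)$ term depends only on $\eta$, $r$, $\beta_2$ and $\Gamma/\nu$.

At accuracy $\eta$, the preconditioner depends on order $\log(1/\eta)$ past gradients. Discretizing each of them to that accuracy would give rank $\exp(O(\log^2(1/\eta)))$. Part (a) avoids this by refining the gradients one after another, so that the precisions spent on them add up to $O(\log(1/\eta))$ in total. It gives our first law.

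> **Theorem 3.3 (power law).** Let $\nu=0$. There is an absolute constant $C$ such that for all $\epsilon\in(0,1)$,
> $$c\,\epsilon^{-\max\{c_0,\ 2(r-1)/5\}}\ \le\ \mathcal R_0(\epsilon)\ \le\ \left(\frac{2r\kappa}{\omega\epsilon}\right)^{Cr/(1-\beta_2)} .$$
> Here $c_0>0$ depends only on $\beta_2$, and $c>0$ does not depend on $\epsilon$.

The rank is thus bounded independently of the width, but the batch size moves from a prefactor into the exponent. For fixed $\beta_2$, both exponents are of order $r$. The stable rank is bounded too, since $\|W\|_F^2/\|W\|^2\le\frac43\operatorname{rank}_{1/2}(W)$.

The lower bound comes from the singularity of the square root at zero. When the second moments avoid it, the rank is much smaller and we can find its exact growth.

> **Theorem 3.4 (Hardy–Ramanujan law).** For every $\nu\in(0,\Gamma)$,
> $$\lim_{\epsilon\to0}\frac{\log\mathcal R_\nu(\epsilon)}{\sqrt{\log(1/\epsilon)}}=2\sqrt{\frac{I_r}{\log(1/\beta_2)}} .$$
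> In particular, for $r=1$,
> $$\mathcal R_\nu(\epsilon)=\exp\left((\pi+o(1))\sqrt{\frac{2\log(1/\epsilon)}{3\log(1/\beta_2)}}\right).$$

SGD retains single past gradients, so its rank counts the ages below a cutoff. AdamW also retains products $\prod_sG_{t-s}^{2k_s}$, with weight roughly $\beta_2^{\sum_ssk_s}$. Its rank therefore counts the multisets of ages whose sum is below a cutoff. These are integer partitions, and the constant for $r=1$ is that of Hardy and Ramanujan [13]. Partitions play a similar counting role in the polynomial approximation of anisotropic analytic functions [14].

The limit depends on $r$ and $\beta_2$ alone. The learning rate and weight decay, which govern the SGD bound, affect only lower-order terms. The proof also shows that Theorem 3.4 holds for the number of singular values of $W_T/\|W_T\|_F$ above $\epsilon$, which is the statistic measured in [1]. If the stabilizer is placed under the root, so that $P_t=(\hat V_t+\delta^2)^{-1/2}$, the upper bound holds without (A3).

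Finally, the SGD bound does not involve the size of the gradients. For AdamW some such dependence is unavoidable.

> **Proposition 3.5.** Let $r=2$ and $\beta_1^2<\beta_2$. There is $\epsilon_0>0$ such that, for every large $d$, some run with $d\times d$ weights satisfies (A2), satisfies (A1) with $\Gamma/\delta=1+\beta_2^{-d}$, and has $\operatorname{rank}_{\epsilon_0}(W_T)>d/2$ for all large $T$.

## 4 Conclusions

The forgetting mechanism of [1] does not require low-rank updates. Under AdamW it still bounds the rank at every width, at a rate set by the memory of the second moment and by whether that moment approaches zero.

These are worst-case laws. The upper bounds far exceed practical widths at standard hyperparameters, the lower bounds use constructed datasets, and we report no experiments. It remains open how the exponent in Theorem 3.3 depends on $\beta_2$, and whether Theorem 3.4 extends to runs in which small second moments are rare but not absent.

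## A Proofs

Scaling $G_t$, $\delta$ and $\nu$ by a common factor does not change the weights, so we take $\Gamma=1$ except in the proof of Proposition 3.5. We write $\beta=\beta_2$ and $\phi(v)=1/(\sqrt v+\delta)$. The substitution $x=y^2$ gives
$$\phi(v)=\int_0^\infty\frac{d\tau(x)}{v+x},\qquad d\tau(x)=\frac{\sqrt x\,dx}{\pi(x+\delta^2)}.\tag{1}$$
At a fixed step $t$ we have $\hat V_t=\sum_{s\ge0}w_sG_{t-s}^2$, where $w_s=(1-\beta)\beta^s/(1-\beta^t)$ for $s<t$ and later terms are zero. These weights sum to one and satisfy $\sum_{s\ge h}w_s\le\beta^h$.

We use three standard rank bounds. First, $\operatorname{rank}(A\circ A')\le\operatorname{rank}A\cdot\operatorname{rank}A'$. Second, if $A_1,\dots,A_h$ have rank at most $r$, an entrywise polynomial of degree $D$ in them has rank at most $\binom{rh+D}{D}$. Indeed, writing $A_s(i,j)=\langle a_{s,i},b_{s,j}\rangle$, each column is a polynomial in the $rh$ coordinates of $(a_{s,i})_s$. Third, counting homogeneous monomials gives $\operatorname{rank}(A_s^{2k})\le d_k$.

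### A.1 From the preconditioner to the weights

**Proof of Lemma 3.1.** Let $\Omega$ be the maximum in the statement. For $T-2n\le t<T$, the identity $\mu U_t=\gamma W_t-W_{t+1}$ gives $\|U_t\|_F\le2\Omega/\mu$. Hence
$$\|\hat M_t\|_F\le\frac{2\kappa\Omega}{\mu P_{\max}}.$$

Fix $t\in[T-n,T)$. Unrolling the momentum gives $\hat M_t=\tilde M_t+\theta\hat M_{t-n}$, where $0\le\theta\le\beta_1^n$ and $\tilde M_t$ is a combination of $n$ gradients. Thus $\operatorname{rank}\tilde M_t\le rn$ and $\|\tilde M_t\|_F\le4\kappa\Omega/(\mu P_{\max})$.

Suppose $\tilde M_t\ne0$, and let $\Pi$ be the orthogonal projector onto its row space. By Cauchy–Schwarz, $(\tilde M_t)_{ij}^2\le\|\text{row}_i(\tilde M_t)\|^2\,\Pi_{jj}$. Take $p_i$ proportional to the squared row norms and $q_j$ proportional to $\Pi_{jj}$. Since $\operatorname{tr}\Pi\le rn$, every matrix $E$ satisfies
$$\|\tilde M_t\circ E\|_F\le\sqrt{rn}\,\|\tilde M_t\|_F\,\|E\|_{p,q}.$$
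If $\tilde M_t=0$, this holds for any $p,q$. Choose $\bar P_t$ of rank at most $R$ with $\|P_t-\bar P_t\|_{p,q}\le\eta P_{\max}$. Then
$$\mu\|U_t-\tilde M_t\circ\bar P_t\|_F\le\kappa\Omega\left(2\beta_1^n+4\sqrt{rn}\,\eta\right).$$

Now $W_T=\gamma^nW_{T-n}-\mu\sum_{j=1}^n\gamma^{j-1}U_{T-j}$. Set
$$\bar W=-\mu\sum_{j=1}^n\gamma^{j-1}\tilde M_{T-j}\circ\bar P_{T-j}.$$
It has rank at most $rn^2R$. The error bound follows from $\gamma^n,\beta_1^n\le e^{-\omega n}$ and $\sum_j\gamma^{j-1}\le1/\omega$. ∎

### A.2 The preconditioner in general

We need two facts about a class of subsets of a finite probability space with VC dimension at most $v$. Let $\xi\in(0,1)$.

- There is a family of at most $e(v+1)(2e/\xi)^v$ sets such that each member of the class differs from one of them in measure at most $\xi$ [15].
- If $K\ge\max\{v,8/\xi\}$, then $K$ independent points meet every member of measure above $\xi$, except with probability at most $2(2eK/v)^v2^{-\xi K/2}$ [16].

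The next lemma approximates a level set while controlling the values on the whole approximating set. Its proof combines sample compression [17] with the exchange argument for optimal designs [18].

**Lemma A.1.** *Let $q$ be a probability on a finite set $J$, let $b_j\in\mathbb R^r$ for $j\in J$, and let $k\ge0$ and $m\ge1$ be integers. Put $N(a)=\{j:k\le\langle a,b_j\rangle^2<k+1\}$. There is a family of at most $2^{C_1rm}$ subsets of $J$, with $C_1$ absolute, such that for every $a\in\mathbb R^r$ some member $Q$ satisfies*
$$q(Q\,\triangle\,N(a))\le2^{-m}\qquad\text{and}\qquad\langle a,b_j\rangle^2\le2r(k+1)\ \text{ for all }j\in Q.$$

*Proof.* We first show that every finite $\mathcal B\subset\mathbb R^r$ contains vectors $u_1,u_2,\dots$, at most $2r$ in number and with repetition allowed, such that
$$bb^\top\preceq\Sigma:=\sum_iu_iu_i^\top\qquad\text{for all }b\in\mathcal B.\tag{2}$$
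If $\mathcal B\subseteq\{0\}$, take none. Otherwise work in the span of $\mathcal B$ and choose $2r$ vectors that maximize $\det\Sigma$. The numbers $u_i^\top\Sigma^{-1}u_i$ sum to at most $r$, so one chosen vector $u$ has $u^\top\Sigma^{-1}u\le1/2$. Replacing $u$ by $b$ multiplies the determinant by
$$(1-u^\top\Sigma^{-1}u)(1+b^\top\Sigma^{-1}b)+(u^\top\Sigma^{-1}b)^2,$$
which is at most 1 by maximality. Hence $b^\top\Sigma^{-1}b\le1$, which is (2).

Let $\xi=2^{-m-1}$. Each $N(a)$ is a fixed Boolean combination of four halfspaces, so these sets have VC dimension $O(r)$. Draw $j_1,\dots,j_K$ independently from $q$, with $K=\lceil C'r/\xi^2\rceil$. For a multiset $X$ of at most $2r$ positions in $[K]$, define
$$E_X=\Big\{j:\ b_jb_j^\top\preceq\sum_{x\in X}b_{j_x}b_{j_x}^\top\Big\}.$$
There are $\binom{K+2r}{2r}=(C'/\xi)^{O(r)}$ such multisets.

Fix $X$ and condition on its points. At least $K-2r$ independent points remain. By the second fact, they meet every set $N(a)\setminus E_X$ of measure above $\xi$, except with probability at most $(C'/\xi)^{O(r)}2^{-\xi(K-2r)/2}$. For a large absolute $C'$, a union bound gives one sample with this property for all $X$. Fix that sample.

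Given $a$, apply (2) to the sampled vectors whose indices lie in $N(a)$, and let $X$ be the resulting multiset. The sample misses $N(a)\setminus E_X$, so this set has measure at most $\xi$. On $E_X$ we have
$$\langle a,b_j\rangle^2\le\sum_{x\in X}\langle a,b_{j_x}\rangle^2\le2r(k+1).$$
Take $Q=E_X\cap N'$, where $N'$ approximates $N(a)$ within $\xi$ as in the first fact. Then $q(Q\triangle N(a))\le2\xi$, and there are $2^{O(rm)}$ possible sets $Q$. ∎

We now apply Dudley's chaining to one matrix after another, in the manner of multilevel range searching [19].

**Lemma A.2.** *Let $A_1,\dots,A_h$ have rank at most $r$, let $S=\sum_sA_s^2$, and let $L\ge1$ be an integer. Then $\operatorname{wrank}_{2e^{-L}}(e^{-S})\le2^{C_2r(h+L)}$, with $C_2$ absolute.*

*Proof.* Fix $p,q$ and delete the columns with $q_j=0$. The *type* of an entry $(i,j)$ is the vector $\mathbf k$ with $k_s=\lfloor A_s(i,j)^2\rfloor$. There are at most $2^{h+L}$ types with $\sum_sk_s\le L$. Let $\chi$ be the indicator matrix of the entries having one of these types. Where $\chi=0$ we have $e^{-S}\le e^{-L}$, and where $\chi=1$ we have $S\le h+L$.

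*Step 1: decomposing $\chi$.* Fix one of these types, and let $N_s(i)=\{j:k_s\le A_s(i,j)^2<k_s+1\}$. For every nonempty set $J$ of columns, every $s$ and every $m\ge1$, fix a family given by Lemma A.1 for $q$ conditioned on $J$. For a row $i$, let $Q_m$ be the member that approximates $J\cap N_s(i)$, and let $Q_0=\emptyset$. Since $J$ is finite, $Q_m=J\cap N_s(i)$ for large $m$. This gives the finite expansion
$$\mathbf 1_{J\cap N_s(i)}=\sum_{m\ge1}\left(\mathbf 1_{Q_m\setminus Q_{m-1}}-\mathbf 1_{Q_{m-1}\setminus Q_m}\right).\tag{3}$$
Each of the two sets at level $m$ has measure at most $3\cdot2^{-m}q(J)$ and takes at most $2^{2C_1rm}$ values as $i$ varies. On it, $A_s(i,\cdot)^2\le2r(k_s+1)$.

Apply (3) with $s=1$ and $J$ the set of all columns. Multiply by $\mathbf 1_{N_2(i)}$ and apply (3) to each resulting set. Continue up to $s=h$, with empty sets staying empty. Summing over types writes $\chi$ as a signed sum of $0/1$ matrices, which we call *pieces*. A piece is indexed by a type, a vector $\mathbf m$ of $h$ positive integers, and $h$ signs. With $|\mathbf m|=\sum_sm_s$, each piece has three properties:

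- It has at most $2^{2C_1r|\mathbf m|}$ distinct rows, and so at most that rank.
- Its norm $\|\cdot\|_{p,q}$ is at most $3^{h/2}2^{-|\mathbf m|/2}$.
- On its support, $S\le2r(h+L)$.

*Step 2: truncation.* Let $\Pi$ be the Taylor polynomial of $e^{-x}$ of degree $D=16r(h+L)$. On $[0,2r(h+L)]$ its error is at most $(e/8)^{D+1}\le e^{-L}$. Therefore $|e^{-S}-\chi\circ\Pi(S)|\le e^{-L}$ entrywise, and $|\Pi(S)|\le2$ on the support of every piece.

Let $\bar\chi$ be the signed sum of the pieces with $|\mathbf m|\le Z$. Since $\sum_{m\ge1}2^{-m/4}<6$,
$$\|(\chi-\bar\chi)\circ\Pi(S)\|_{p,q}\le2\cdot2^{h+L}\cdot2^h\cdot3^{h/2}\cdot6^h\cdot2^{-Z/4}.$$
This is at most $e^{-L}$ for some integer $Z=O(h+L)$. There are at most $2^Z$ vectors $\mathbf m$ with $|\mathbf m|\le Z$, so
$$\operatorname{rank}\bar\chi\le2^{h+L}\,2^h\,2^Z\,2^{2C_1rZ},\qquad\operatorname{rank}\Pi(S)\le2^{rh+2D}.$$
The matrix $\bar\chi\circ\Pi(S)$ is the required approximation. ∎

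**Proof of Lemma 3.2(a).** Fix $p,q$ and let $f=\delta\phi$. Put $V'=\sum_{s<h}w_sG_{t-s}^2$ with $h=\lceil2\log(3\kappa/\eta)/(1-\beta)\rceil$. Since $|f(v)-f(v')|\le\sqrt{|v-v'|}/\delta$, we have
$$|f(\hat V_t)-f(V')|\le\kappa\beta^{h/2}\le\eta/3\qquad\text{entrywise}.$$

By (1), $f$ is a positive mixture of decaying exponentials, and $f(0)=1$. So $f(v)=\mathbb E\,e^{-Xv}$ for some random variable $X\ge0$. The average of $K=\lceil9/\eta^2\rceil$ independent copies of $e^{-XV'}$ has expected squared error at most $1/K$ in $\|\cdot\|_{p,q}$. Hence some $x_1,\dots,x_K\ge0$ satisfy
$$\Big\|f(V')-\frac1K\sum_ke^{-x_kV'}\Big\|_{p,q}\le\eta/3.$$
Apply Lemma A.2 to each term, with the matrices $\sqrt{x_kw_s}\,G_{t-s}$ and $L=\lceil\log(6/\eta)\rceil$. The total error is at most $\eta$. The total rank is at most $K2^{C_2r(h+L)}$, which has the stated form. ∎

### A.3 The preconditioner away from zero

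**Proof of Lemma 3.2(b).** Let $f=(\nu+\delta)\phi$. On the complex disc $|v-1|\le1-\nu^2/4$ we have $\operatorname{Re}\sqrt v\ge\nu/2$, so $f$ is analytic there with $|f|\le2$. By Cauchy's estimate, its Taylor polynomial $\Pi$ at 1 of some degree $D=O(\log(2/\eta))$ is within $\eta/2$ of $f$ on the smaller disc $|v-1|\le1-\nu^2/2$.

Fix $\rho\in(1,1/\beta)$. Choose $h$, independent of $\eta$, with $\beta^h\sum_{s\ge1}(\beta\rho)^s\le\nu^2/4$. Write
$$\hat V_t=H+\sum_{s\ge1}Y_s,\qquad H=\sum_{s\le h}w_sG_{t-s}^2,\qquad Y_s=w_{h+s}G_{t-h-s}^2,$$
so that $0\le Y_s\le\beta^{h+s}$ entrywise. Define
$$\Phi(z)=\Pi\Big(H+\sum_{s\ge1}z^sY_s\Big).$$
For $|z|\le\rho$, each entry of the argument is within $\nu^2/2$ of the corresponding entry of $\hat V_t$, which lies in $[\nu^2,1]$. It is therefore in the smaller disc, and $|\Phi(z)|\le3$.

Let $\bar P$ be the sum of the coefficients of $z^0,\dots,z^n$ in $\Phi$. Cauchy's estimate gives $|\Phi(1)-\bar P|\le3\rho^{-n}/(\rho-1)$. So $|f(\hat V_t)-\bar P|\le\eta$ entrywise for some $n=\log(1/\eta)/\log\rho+O(1)$.

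The matrix $\bar P$ is a sum over sequences $(k_s)$ with $\sum_ssk_s\le n$. Each summand is $\prod_sY_s^{k_s}$ times a polynomial in $H$ of degree at most $D$. Thus
$$\operatorname{rank}\bar P\le(2D+1)^{r(h+1)}\sum_{\sum_ssk_s\le n}\ \prod_sd_{k_s}.$$
For every $u>0$, the last sum is at most
$$e^{un}\prod_{s\ge1}Z_r(e^{-us})\le e^{un+I_r/u},$$
because $y\mapsto\log Z_r(e^{-y})$ is decreasing and has integral $I_r$. Taking $u=\sqrt{I_r/n}$ gives $\log\operatorname{rank}\bar P\le2\sqrt{I_rn}+O(\log D)$. Let $\eta\to0$ and then $\rho\uparrow1/\beta$. ∎

For $P_t=(\hat V_t+\delta^2)^{-1/2}$, rescale so that $\Gamma^2+\delta^2=1$ and add the constant $\delta^2$ to $H$. The same proof then applies with $\nu=\delta$ and $f(v)=\delta v^{-1/2}$.

**Proof of the upper bounds in Theorems 3.3 and 3.4.** Apply Lemma 3.1 with $P_{\max}=1/(\nu+\delta)$ and
$$n=\left\lceil\frac1\omega\log\frac{12\kappa}{\omega\epsilon}\right\rceil,\qquad\eta=\frac{\omega\epsilon}{16\kappa\sqrt{rn}}.$$
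By (A2), the maximum in that lemma is at most $2\|W_T\|_F$ for large $T$. Hence $\operatorname{rank}_\epsilon(W_T)\le rn^2R$, with $R$ supplied by Lemma 3.2. For Theorem 3.3, both $rn^2$ and $2\kappa/\eta$ are bounded by absolute powers of $2r\kappa/(\omega\epsilon)$. For Theorem 3.4, we have $\log(1/\eta)\sim\log(1/\epsilon)$ and $\log(rn^2)=O(\log\log(1/\epsilon))$. ∎

### A.4 Periodic runs

Every periodic sequence $G_t=\sum_{k=1}^ry_{t,k}x_{t,k}^\top$ occurs in training. Take the model $x\mapsto Wx$, cyclic batches of size $B=r$, inputs $x_{t,k}$ and losses $z\mapsto r\langle y_{t,k},z\rangle$. The iterates are bounded, so these linear losses can be replaced by Huber losses with distant targets without changing any gradient.

If the period is $h$, then $\hat M_t$ and $\hat V_t$ approach $\sum_{s<h}u_sG_{t-s}$ and $\sum_{s<h}w_sG_{t-s}^2$, where from now on
$$u_s=\frac{(1-\beta_1)\beta_1^s}{1-\beta_1^h},\qquad w_s=\frac{(1-\beta)\beta^s}{1-\beta^h}\qquad(0\le s<h).$$
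Let $U_t^*$ be the resulting periodic update. Then $W_T-W_T^*\to0$, where $W_T^*=-\mu\sum_{j\ge1}\gamma^{j-1}U^*_{T-j}$.

**Lemma A.3.** *Let $\mathcal A=-\mathcal A$ be a finite subset of the unit ball of $\mathbb R^r$, with $|\langle x,y\rangle|\ge\nu$ for all $x,y\in\mathcal A$. Index rows and columns by $a,b\in\mathcal A^{\mathbb Z_h}$, let $d=|\mathcal A|^h$, and put*
$$F(a,b)=\langle a_0,b_0\rangle\ \phi\Big(\sum_{s<h}w_s\langle a_s,b_s\rangle^2\Big),\qquad C_0=\frac4{(1-\beta_1)(1-\gamma)\delta}.$$
*If $\sigma_N(F)>C_0d\epsilon$, then $\mathcal R_\nu(\epsilon)\ge N/2$.*

*Proof.* Use $G_t(a,b)=\langle a_{-t},b_{-t}\rangle$, which satisfies (A1) and (A3). Let $R$ be the permutation matrix that negates $a_0$. Then $(I-R)U_0^*=2u_0F$, so $\sigma_N(U_0^*)\ge(1-\beta_1)\sigma_N(F)>0$.

Advancing time shifts the indices cyclically, so all the $W_T^*$ have the same singular values. They are nonzero matrices because $\mu U_0^*=\gamma W_0^*-W_1^*$. This proves (A2). Also $|U_t^*|\le1/\delta$ entrywise, so $\|W_T^*\|_F\le\mu d/((1-\gamma)\delta)$.

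Suppose that $\sigma_{k+1}(W_T)\le\epsilon\|W_T\|_F$ for some $k<N/2$ and arbitrarily large $T$. Then $\sigma_{k+1}(W_0^*)\le2\epsilon\|W_0^*\|_F$. Weyl's inequality gives
$$\mu\,\sigma_N(U_0^*)\le\mu\,\sigma_{2k+1}(U_0^*)\le\sigma_{k+1}(W_0^*)+\sigma_{k+1}(W_1^*)\le4\epsilon\|W_0^*\|_F.$$
This forces $\sigma_N(F)\le C_0d\epsilon$, a contradiction. So for all large $T$, at least $N/2$ singular values of $W_T$ exceed $\epsilon\|W_T\|_F$. ∎

### A.5 The lower bound in Theorem 3.3

It suffices to treat small $\epsilon$.

**The exponent $c_0$.** We may take $r=1$. Let $h\ge2$, $w=w_{h-1}$ and $\mathcal A=\{0,\pm w^{1/4},\pm1\}$. Restrict $F$ to $a_0=b_0=w^{1/4}$ and $a_s,b_s\in\{0,1\}$ for $s\ge1$, and regard $a,b$ as subsets of $[h-1]$. By Möbius inversion, the entries of this submatrix are
$$\sqrt w\ \phi\Big(w_0w+\sum_{s\in a\cap b}w_s\Big)=\sqrt w\sum_{S\subseteq a\cap b}c_S,$$
where
$$c_S=\int_{\prod_{s\in S}[0,w_s]}\phi^{(|S|)}\Big(w_0w+\sum_{s\in S}t_s\Big)\,dt.$$
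The submatrix therefore equals $\sqrt w\,\Xi\operatorname{diag}(c_S)\,\Xi^\top$, with $\Xi=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes(h-1)}$. The least singular value of $\Xi$ is at least $2^{-h}$.

By (1), each derivative of $\phi$ has constant sign and decreasing modulus. Put $k=|S|$ and restrict the integral to $[0,w]^S$. This gives
$$|c_S|\ge w^k\,|\phi^{(k)}((k+1)w)|\ge\frac{k!}{(k+2)^{k+1}}\cdot\frac{\tau([0,w])}w\ge\frac{k!}{(k+2)^{k+1}}\cdot\frac{2\sqrt w}{3\pi(1+\delta^2)}.$$
Since $w\ge(1-\beta)\beta^h$ and $d=5^h$, we obtain $\sigma_{2^{h-1}}(F)/d\ge c'e^{-C_3h}$. Here $C_3$ depends only on $\beta$, and $c'>0$ does not depend on $h$. Take the largest $h$ with $c'e^{-C_3h}>C_0\epsilon$. Lemma A.3 gives $\mathcal R_0(\epsilon)\ge2^{h-2}\ge c\,\epsilon^{-(\log2)/C_3}$.

**The exponent $2(r-1)/5$.** Let $r\ge2$, and use the constant gradient $G_{ij}=\langle x_i,x_j\rangle$ with $x_i$ on the sphere $\mathbb S^{r-1}$. Then $W_T\to-\psi(G)/(2\lambda)\ne0$, where $\psi(x)=x/(|x|+\delta)$. In particular (A2) holds.

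Take one point from each cell of a partition of the sphere into $d$ cells of equal measure, with diameters tending to zero. The associated step kernels converge in $L^2$. So the singular values of $\psi(G)/d$ converge in $\ell^2$ to those of the integral operator with kernel $\psi(\langle x,y\rangle)$, and it suffices to study that operator.

Let $\varrho(x)\propto(1-x^2)^{(r-3)/2}$ be the density of the inner product of two uniform points, and let $p_k$ be its orthonormal polynomials. The operator $\mathcal Lf=\varrho^{-1}((1-x^2)\varrho f')'$ satisfies $\mathcal Lp_k=-\Lambda_kp_k$, with $\Lambda_k=k(k+r-2)$. If $f$ is odd, continuous, and smooth on $[0,1]$, then $f$ is $C^1$, and integration by parts gives
$$\langle\mathcal Lf,p_k\rangle_\varrho=-\Lambda_k\langle f,p_k\rangle_\varrho .$$
Since $\psi''(0+)=-2/\delta^2$, both $\psi$ and $g=\mathcal L\psi+2\delta^{-2}\operatorname{sign}$ are such functions. As $\mathcal Lg$ is bounded, $\langle g,p_k\rangle_\varrho=O(k^{-2})$.

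For odd $k$, integrating $\mathcal Lp_k$ over $[0,1]$ gives
$$\langle\operatorname{sign},p_k\rangle_\varrho=2\varrho(0)\,p_k'(0)/\Lambda_k.$$
Moreover $|p_k'(0)|\asymp k$. For $r=2$ this holds because $p_k$ is $\sqrt2$ times the Chebyshev polynomial. For $r>2$, put $\alpha=(r-2)/2$. The Gegenbauer polynomial $C_k^\alpha$ has norm $\asymp k^{\alpha-1}$, and $|(C_{2j+1}^\alpha)'(0)|=2\alpha\binom{j+\alpha}j\asymp j^\alpha$. Combining these estimates gives
$$|\langle\psi,p_k\rangle_\varrho|\asymp k^{-3}\qquad\text{for large odd }k.$$

By the Funk–Hecke formula, the integral operator acts on spherical harmonics of degree $k$ by the scalar $\langle\psi,p_k\rangle_\varrho/\sqrt{D_k}$, where $D_k\asymp k^{r-2}$ is the dimension of that space. The odd degrees in $[k,2k]$ thus supply $\asymp k^{r-1}$ singular values, each with square $\asymp k^{-r-4}$. An approximation whose rank is at most half their number has squared Hilbert–Schmidt error $\gtrsim k^{-5}$. Taking $k$ to be a small multiple of $\epsilon^{-2/5}$ proves the bound. ∎

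### A.6 The lower bound in Theorem 3.4

Fix an integer $k_0\ge1$ and $\zeta\in(0,1)$. Implied constants may depend on these, but not on the large integer $n$ introduced below.

*Step 1: the data.* For $\alpha\in\mathbb N^r$ of even degree $|\alpha|$, let $\xi_\alpha(x)=\binom{|\alpha|}{\alpha}^{1/2}x^\alpha$. There are $d_k$ such monomials of degree $2k$, and
$$\langle x,y\rangle^{2k}=\sum_{|\alpha|=2k}\xi_\alpha(x)\xi_\alpha(y).$$
Let $\mathcal A$ consist of $e_1$, a small grid of $(2k_0+1)^r$ points near $e_1$ inside the unit ball, and their negatives. Since $\nu<1$, we can arrange that $|\langle x,y\rangle|\ge\nu$ on $\mathcal A$.

Regard the $\xi_\alpha$ as vectors in $\mathbb R^{\mathcal A}$. For every $k$ we have $\sum_{|\alpha|=2k}\|\xi_\alpha\|^2\le|\mathcal A|$. Those of degree at most $2k_0$ are linearly independent, so they have dual vectors $\ell_\alpha$:
$$\langle\ell_\alpha,\xi_{\alpha'}\rangle=\mathbf 1[\alpha=\alpha']\qquad(|\alpha|,|\alpha'|\le2k_0).$$
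Let $\Lambda$ be the matrix with rows $\ell_\alpha$.

Put $h=\lceil n^{3/4}\rceil$ and $S=\{s:n^{1/4}\le s<h\}$. Let $F'$ be the submatrix of the matrix $F$ in Lemma A.3 on which $a_s=b_s=e_1$ for $s\notin S$. For large $n$, the number $v_0=\sum_{s\notin S}w_s$ lies in $[3/4,1]$. Expanding $\phi$ at $v_0$ gives the absolutely convergent series
$$F'(a,b)=\sum_{\boldsymbol\alpha=(\alpha_s)_{s\in S}}c_{\boldsymbol\alpha}\prod_{s\in S}\xi_{\alpha_s}(a_s)\xi_{\alpha_s}(b_s),\qquad c_{\boldsymbol\alpha}=(-1)^k\phi_k\,k!\prod_{s\in S}\frac{w_s^{k_s}}{k_s!}.$$
Here $k_s=|\alpha_s|/2$, $k=\sum_sk_s$ and $\phi_k=\int(v_0+x)^{-k-1}d\tau(x)$. Note that $\phi_{k+1}\le2\phi_k$ and $\phi_k\ge2^{-k-1}\tau([0,1])$.

Call $\boldsymbol\alpha$ *low* if every $k_s\le k_0$, and put $\operatorname{age}(\boldsymbol\alpha)=\sum_ssk_s$. A low index has $k\le k_0h$, so
$$|c_{\boldsymbol\alpha}|\ge e^{-O(h)}\beta^{\operatorname{age}(\boldsymbol\alpha)}.\tag{4}$$
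Suppose $\boldsymbol\alpha$ is low and $\boldsymbol\alpha'$ has $k'_s\ge k_s$ for all $s$. Put $j=k'-k$. Using $k_s!/k_s'!\le1/(k_s'-k_s)!$, we get
$$\left|\frac{c_{\boldsymbol\alpha'}}{c_{\boldsymbol\alpha}}\right|\le\left(2\beta^{n^{1/4}}\right)^j\binom{k+j}j\frac{j!}{\prod_s(k_s'-k_s)!}\le\theta^{2j},\qquad\theta^2:=2(k_0h+1)h\,\beta^{n^{1/4}}.\tag{5}$$
Observe that $h\theta^2\to0$.

*Step 2: the higher terms cannot cancel the low ones.* For low $\boldsymbol\alpha$ and arbitrary $\boldsymbol\alpha'$, set
$$X_{\boldsymbol\alpha,\boldsymbol\alpha'}=\left|\frac{c_{\boldsymbol\alpha'}}{c_{\boldsymbol\alpha}}\right|^{1/2}\prod_{s\in S}\langle\ell_{\alpha_s},\xi_{\alpha'_s}\rangle .$$
With the low columns listed first, $X=(I\ \ E)$. An entry can be nonzero only if, for each $s$, either $\alpha_s'=\alpha_s$ or $k_s'>k_0$. So (5) applies, and $|X|$ is dominated entrywise by $Y^{\otimes S}$, where
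$$Y_{\alpha,\alpha'}=\theta^{(|\alpha'|-|\alpha|)/2}\,|\langle\ell_\alpha,\xi_{\alpha'}\rangle|.$$
Here $Y=(I\ \ Y_1)$, and
$$\|Y_1\|_F^2\le|\mathcal A|\,\|\Lambda\|_F^2\sum_{j\ge1}\theta^{2j}=O(\theta^2).$$
It follows that
$$1+\|E\|^2=\|X\|^2\le\|Y\|^{2|S|}\le(1+O(\theta^2))^h\to1.$$

Let $\Delta$ be the diagonal matrix with entries $|c_{\boldsymbol\alpha}|^{1/2}$ over the low indices. The series for $F'$ gives
$$\Lambda^{\otimes S}F'(\Lambda^{\otimes S})^\top=\Delta\left(\Sigma_0+E\Sigma_1E^\top\right)\Delta,$$
where $\Sigma_0$ and $\Sigma_1$ are diagonal matrices of signs. For large $n$ we have $\|E\|^2\le1/2$, so every principal submatrix of the middle factor has all its singular values at least $1/2$.

Restrict to the low indices of age at most $(1+\zeta)n$, and let $N$ be their number. By (4) and $\|\Lambda^{\otimes S}\|\le e^{O(h)}$,
$$\sigma_N(F)\ge\sigma_N(F')\ge e^{-O(h)}\beta^{(1+\zeta)n}.\tag{6}$$

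*Step 3: counting.* We use the standard exponential tilting argument. Let
$$g(y)=\log\sum_{k\le k_0}d_ke^{-ky},\qquad I=\int_0^\infty g(y)\,dy,\qquad u=\sqrt{I/n}.$$
Give each low index the probability
$$\exp\Big(-u\operatorname{age}(\boldsymbol\alpha)-\sum_{s\in S}g(us)\Big).$$
Under this distribution the $\alpha_s$ are independent.

The function $g$ is smooth on $[0,\infty)$, and it and its derivatives decay exponentially. The points $us$, $s\in S$, have spacing $u\to0$ and run from $o(1)$ to a value tending to infinity. Riemann sums and the identity $-\int_0^\infty yg'(y)\,dy=I$ give
$$\sum_{s\in S}g(us)\sim\frac Iu=\sqrt{In},\qquad\mathbb E[\operatorname{age}]=-\sum_{s\in S}s\,g'(us)\sim\frac I{u^2}=n,$$
$$\operatorname{Var}[\operatorname{age}]=\sum_{s\in S}s^2g''(us)=O(n^{3/2}).$$
By Chebyshev's inequality, the age lies in $[(1-\zeta)n,(1+\zeta)n]$ with probability tending to 1. Each index in this range has probability at most $\exp(-(2-\zeta-o(1))\sqrt{In})$. Therefore
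$$N\ge\exp\left((2-\zeta-o(1))\sqrt{In}\right).$$

*Step 4: conclusion.* Choose
$$n=\left\lfloor\frac{\log(1/\epsilon)}{(1+2\zeta)\log(1/\beta)}\right\rfloor.$$
Then $\epsilon\le\beta^{(1+2\zeta)n}$, while $d=e^{O(h)}$ and $h=o(n)$. So (6) exceeds $C_0d\epsilon$ for small $\epsilon$, and Lemma A.3 yields
$$\liminf_{\epsilon\to0}\frac{\log\mathcal R_\nu(\epsilon)}{\sqrt{\log(1/\epsilon)}}\ge(2-\zeta)\sqrt{\frac I{(1+2\zeta)\log(1/\beta)}}.$$
Let $\zeta\to0$ and $k_0\to\infty$. By monotone convergence, $I\to I_r$. ∎

### A.7 The gradient bound is needed

**Proof of Proposition 3.5.** With indices taken modulo $d$, use the rank-two gradients
$$G_t=\delta\,\mathbf 1\mathbf 1^\top+\delta\beta^{-d}\,e_t(\mathbf 1-e_t)^\top,$$
realized as in Section A.4 with $h=d$. Each diagonal entry has the constant gradient $\delta$, so its update is $1/2$.

All off-diagonal entries of row $i$ share one limiting update $z_{t,i}$. Put $s=(t-i)\bmod d$. Their limiting momentum is $\delta+u_s\delta\beta^{-d}$, and their limiting second moment is at least $w_s\delta^2\beta^{-2d}$. Hence
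$$0\le z_{t,i}\le\frac{\beta^d+u_s}{\sqrt{w_s}}\le\frac{\beta^{d/2}+(\beta_1/\sqrt\beta)^s}{\sqrt{1-\beta}}.$$
Since $\beta_1^2<\beta$, we have $\|z_t\|_2\le C_4$ with $C_4$ independent of $d$.

The matrix $-2\lambda W_T^*$ is a convex combination of the $U_t^*$, so
$$-2\lambda W_T^*=z\mathbf 1^\top+\operatorname{diag}\left(\tfrac12\mathbf 1-z\right)\qquad\text{for some }z\text{ with }\|z\|_2\le C_4.$$
This matrix is nonzero, and cyclic symmetry makes its norm independent of $T$. This proves (A2).

Its squared Frobenius norm is at most $d(C_4^2+1/4)$. At most $16C_4^2$ coordinates of $z$ exceed $1/4$, so at least $d-16C_4^2-1$ of its singular values are at least $1/4$. For large $d$, every approximation of rank at most $d/2$ therefore has squared error at least $d/64$. Since $W_T-W_T^*\to0$, any $\epsilon_0<(64C_4^2+16)^{-1/2}$ has the stated property. ∎
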